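\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{exa}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title[Stationary Distributions from Few Policies]
{Approximating a Stationary Distribution from Polylogarithmically Many Policies
in Unichain Markov Decision Processes with Bounded Stationary Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a unichain MDP with a choice between two actions in $n$ of its $N$ states, the
stationary distributions of $n+1$ suitable policies are known to determine those of
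all others. We show that exponentially fewer policies suffice for an approximation.
Assume that all stationary distributions lie between $\nu$ and $\tau\nu$ for a known
positive vector $\nu$. Then the stationary distributions of
$O(\tau^7\eps^{-2}\log^4(N\tau/\eps)\log(1/\delta))$ randomly chosen deterministic
policies yield that of any given policy, with relative error $\eps$ in every state and
with probability $1-\delta$. The policies are chosen without knowledge of the
transition probabilities or of the target, and no mixing assumption is made. A variant
allows randomized policies and assumes bounded ratios and mixing only for the target
and one reference policy. Lower bounds show that for fixed $\tau\ge6$ the dependence on
$\eps$ and on the number of targets is optimal up to logarithmic factors, and that the
exponent of $\tau$ cannot be lower than~$4$.
\end{abstract}
\maketitle
\baselineskip 15pt

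\section{Introduction}

\begin{definition}
We consider \emph{Markov decision processes} (MDPs) $\M$ with states
$S=\{1,\dots,N\}$, $N\ge2$. Actions $0$ and $1$ are available in the states of
$D=\{1,\dots,n\}$, and there is no choice elsewhere. A \emph{policy} is a vector
$\pi\in[0,1]^D$, where $\pi(s)$ is the probability of playing action $1$ in $s$. It is
\emph{deterministic} if $\pi\in\{0,1\}^D$. Its transition matrix is denoted by $P_\pi$.
Following \cite{ort}, we call $\M$ \emph{unichain} if $P_\pi$ is irreducible for every
deterministic $\pi$.
\end{definition}

In a unichain MDP every policy $\pi$, deterministic or not, has a unique stationary
distribution $\mu_\pi$, which is positive. Suppose that the transition probabilities
are unknown, and that running a policy reveals nothing but its stationary distribution.
How many policies does one have to run in order to predict the outcome of another one?

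Ortner \cite{ort,ort2} gave a formula for $\mu_\pi$ in terms of the stationary
distributions of $n+1$ policies. It applies when its denominator is nonzero, for
instance to a deterministic policy together with its $n$ modifications in a single
state. Related linear identities are studied in statistical physics under the name of
mutual linearity \cite{har,beb}. For exact prediction the order $n$ cannot be improved
(see Example~\ref{exa}). We show that for approximate prediction it can be replaced by a
power of $\log N$, under the following condition.

\begin{definition}
Let $\nu$ be a known positive vector on $S$ and $\tau\ge1$. A unichain MDP is
\emph{$\tau$-bounded} if $\nu(s)\le\mu_\pi(s)\le\tau\nu(s)$ for all states $s$ and all
deterministic policies $\pi$. A vector $\hat\mu$ is an \emph{$\eps$-estimate} of
$\mu_\pi$ if $|\hat\mu(s)-\mu_\pi(s)|\le\eps\mu_\pi(s)$ for all $s$.
\end{definition}

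For $\nu\equiv1/(N\sqrt\tau)$ this is the $\tau$-stationarity assumption of Wang
\cite{wang}. If one only knows that $\mu_\pi\le\tau_0\mu_{\pi'}$ for all $\pi,\pi'$, one
may observe some $\mu_{\pi'}$ and take $\nu=\mu_{\pi'}/\tau_0$ and $\tau=\tau_0^2$. The
condition allows dense transition matrices, arbitrarily slow mixing and arbitrarily
small stationary probabilities.

As we will see, each observed policy gives one product of an unknown matrix with a
vector. Sparse matrices can be recovered from few such products \cite{park}. Without
products with the transpose, however, even a matrix with a single dense row requires
linearly many \cite{ams}. Our matrices may be dense, and we do not recover them. We
construct an almost unbiased random substitute and show that it can be used in the
linear system of any fixed policy. The construction borrows three known devices: hashing
combined with medians \cite{ccf,cm}, subsampling at geometric rates \cite{iw,ako}, and
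the removal of bias by a random telescoping sum \cite{rg}. Two features of MDPs make
them applicable. Bounds on the stationary distributions alone control the condition of
the linear systems (Lemma~\ref{lem:norm}), and a deterministic policy can serve as a
hash bucket although its effect is not additive (Lemma~\ref{lem:sample}).

We write $\|\cdot\|$ for the maximum norm of a vector and for the maximal absolute row
sum of a matrix. Distributions are row vectors and $\one$ is the column vector of ones.
The letters $c,C$ denote positive absolute constants that may change from one occurrence
to the next.

\section{Main Theorem and Proof}

\begin{theorem}\label{thm:main}
Let $\tau\ge1$, $\eps,\delta\in(0,\frac12]$ and $\ell=\log(N\tau/\eps)$. There is a
random list of at most
\[ C\,\tau^7\eps^{-2}\,\ell^4\log(1/\delta) \]
deterministic policies, whose law depends only on $n,N,\tau,\eps,\delta$, with the
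following property. For every $\tau$-bounded unichain MDP and every policy $\pi$, the
stationary distributions of the listed policies yield an $\eps$-estimate of $\mu_\pi$
with probability at least $1-\delta$.

The estimate is computed with a number of arithmetic operations polynomial in $N$ and the
length of the list. The conclusion remains true if the observed probabilities carry
arbitrary relative errors of at most $c\,\eps/(N^2\tau^3\ell)$.
\end{theorem}

The target $\pi$ may be randomized and may depend on the MDP, but not on the random list.
Replacing $\delta$ with $\delta/m$, a single list serves $m$ targets at once, at a cost
proportional to $\log(m/\delta)$. On that event the average rewards of all $m$ targets
are known up to $\eps$ for every reward function with values in $[0,1]$, so that a
$2\eps$-optimal one among them can be selected. The following example illustrates the
theorem and will also give the lower bounds.

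\begin{exa}\label{exa}\rm
Let $N=n+1$ and $h\in(0,1]$, and let $g\in\mathbb R^n$ be such that
$c_g:=1-\|g\|_1/n$ is positive. Put
\[ r_1(s)=c_g+|g_s|+g_s,\qquad r_0(s)=c_g+|g_s|-g_s . \]
These numbers lie in $(0,2n]$. In the MDP $\M(g,h)$, action $a$ leads from $s\in D$ to
state $N$ with probability $r_a(s)/(4n)$, and otherwise to a uniformly chosen state of
$D$. State $N$ is left with probability $h/(4n)$, again for a uniformly chosen state of
$D$. All states of $D$ have the same inflow, and balancing the flows between $D$ and $N$
gives
\begin{equation}\label{eq:exa}
 \mu_\pi(N)=\frac{\phi}{\phi+h},\qquad \mu_\pi(s)=\frac{h}{n(\phi+h)}\quad(s\in D),
\end{equation}
where
\[ \phi=\phi_g(\pi):=1+\tfrac1n\langle g,2\pi-\one\rangle\in[c_g,2]. \]
If $c_g\ge h^2$, then $\M(g,h)$ is $(3/h)$-bounded with
$\nu=\frac h3(\frac1n,\dots,\frac1n,1)$. Each policy reveals one linear function of $g$,
so $n$ policies are needed to determine all stationary distributions. For a single target
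it is enough to estimate the sum $\langle g,2\pi-\one\rangle$, which can be done by
sampling coordinates of $g$ with probability proportional to their size. In a general MDP
one such sum occurs for each state, and its terms involve the unknown $\mu_\pi$ itself.
\end{exa}

The assumption on all policies can be traded for assumptions on just two of them. The
time reversal of a chain $P$ with stationary distribution $\mu$ is
$P^*(t,s)=\mu(s)P(s,t)/\mu(t)$. We say that it \emph{mixes in $T$ steps} if
$\|(P^*)^T-\one\mu\|\le\frac12$, where $(P^*)^T$ is the $T$-th power and $T\ge1$.

\begin{theorem}\label{thm:single}
Let $\beta\equiv\frac12$, $\tau,T\ge1$ and $\eps,\delta\in(0,\frac12]$. There is a random
list of at most
\[ C\,\tau^4T^4\eps^{-2}\log^4(N\tau T/\eps)\log(1/\delta) \]
randomized policies, whose law depends only on $n,N,\tau,T,\eps,\delta$, with the following
property. Let $\pi$ be a policy in a unichain MDP such that
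$\mu_\beta/\sqrt\tau\le\mu_\pi\le\sqrt\tau\mu_\beta$ and the time reversals of $P_\beta$
and $P_\pi$ mix in $T$ steps. Then the stationary distributions of the listed policies yield
an $\eps$-estimate of $\mu_\pi$ with probability at least $1-\delta$.
\end{theorem}

Both theorems are special cases of one result, for which we need some notation. Let
$\Delta=P_{\one}-P_{0}$ be the difference between the transition matrices of the two
constant deterministic policies. For $x\in\mathbb R^D$ let $\Lambda_x$ be the $N\times N$
diagonal matrix with entries $x(s)$ on $D$ and $0$ elsewhere. Thus
$P_\pi-P_\beta=\Lambda_{\pi-\beta}\Delta$ for any policies $\pi,\beta$. The deviation matrix
$Z_\pi=(I-P_\pi+\one\mu_\pi)^{-1}-\one\mu_\pi$ satisfies
\[ (I-P_\pi)Z_\pi=Z_\pi(I-P_\pi)=I-\one\mu_\pi,\qquad Z_\pi\one=0 . \]
Given a positive vector $\nu$, we define a column vector $z_\pi$ and a matrix $R_\pi$ by
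\[ z_\pi(s)=\frac{\mu_\pi(s)}{\nu(s)},\qquad
   R_\pi(t,s)=\frac{\nu(s)}{\nu(t)}\,(\Delta Z_\pi)(s,t). \]
The columns of $R_\pi$ outside $D$ are zero. The perturbation identities of Schweitzer
\cite{sch} take the form
\begin{gather}
 z_\pi=z_\beta+R_\beta\Lambda_{\pi-\beta}\,z_\pi, \label{eq:lin}\\
 (I-R_\beta\Lambda_{\pi-\beta})^{-1}=I+R_\pi\Lambda_{\pi-\beta}. \label{eq:inv}
\end{gather}
Indeed, multiplying $\mu_\pi(I-P_\beta)=\mu_\pi(P_\pi-P_\beta)$ by $Z_\beta$ gives
\eqref{eq:lin}. Further,
$Z_\beta(P_\pi-P_\beta)Z_\pi=(I-\one\mu_\beta)Z_\pi-Z_\beta$. Multiplying by $\Delta$ from
the left, using $\Delta\one=0$ and transposing, we get
$R_\pi\Lambda_{\pi-\beta}R_\beta=R_\pi-R_\beta$, which implies \eqref{eq:inv}.

\begin{theorem}\label{thm:gen}
Let $\beta$ be a policy and $\rho>0$ such that $\beta_J:=\beta+\rho\one_J$ is a policy for
each $J\subseteq D$. Let $B,K,w\ge1$, $\eta,\delta\in(0,\frac12]$ and
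$\ell=\log(NKB/\eta)$. There is a random list of at most
\[ C\,wK^2B^2\eta^{-2}\ell^4\log(1/\delta) \]
sets $J\subseteq D$, which contains $\emptyset$ and whose law depends only on
$n,N,B,K,w,\eta,\delta$, with the following property. Suppose that a unichain MDP, a vector
$\nu$ and a policy $\pi$ satisfy
\begin{equation}\label{eq:ass}
 \|R_\beta\|\le B,\qquad 1\le z_{\beta_J}(s)\le w\quad\text{for all } J\subseteq D,\ s\in S,
\end{equation}
and $\|(I-R_\beta\Lambda_{\pi-\beta})^{-1}\|\le K$. Then from $\nu$ and the distributions
$\mu_{\beta_J}$ of the listed sets one can compute, with polynomially many operations, a
vector $\hat z$ such that
\[ \PP\big(\|\hat z-z_\pi\|\le\eta\|z_\pi\|\big)\ge1-\delta . \]
This remains true if the observed probabilities carry arbitrary relative errors of at most
$\zeta=c\rho\eta/(N^2Kw\ell)$.
\end{theorem}

To derive Theorem~\ref{thm:main} we have to bound $R_\pi$. Although $Z_\pi$ can be
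arbitrarily large in a $\tau$-bounded MDP, $R_\pi$ cannot.

\begin{lemma}\label{lem:norm}
In a $\tau$-bounded MDP every policy $\pi$ satisfies $1\le z_\pi(t)\le\tau$ for all $t$, and
$\|R_\pi\|\le\tau-1$.
\end{lemma}

\begin{proof}
Fix $t$. Let $\pi^+$ be the deterministic policy that plays $1$ exactly in the states $s$
with $R_\pi(t,s)>0$, and let $\pi^-=\one-\pi^+$. We apply \eqref{eq:lin} with $\pi$ in the
role of $\beta$. In each of the two resulting sums all terms have the same sign, and
$z_{\pi^\pm}\ge\one$. Hence
\begin{align*}
 z_{\pi^+}(t)-z_\pi(t)&\ge\sum_{s\in D}|R_\pi(t,s)|\,|\pi^+(s)-\pi(s)|,\\
 z_\pi(t)-z_{\pi^-}(t)&\ge\sum_{s\in D}|R_\pi(t,s)|\,|\pi^-(s)-\pi(s)| .
\end{align*}
In particular $1\le z_{\pi^-}(t)\le z_\pi(t)\le z_{\pi^+}(t)\le\tau$. Since
$|\pi^+(s)-\pi(s)|+|\pi^-(s)-\pi(s)|=1$, adding the two inequalities gives
$\sum_s|R_\pi(t,s)|\le\tau-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
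Take $\beta=0$ and $\rho=1$, so that all $\beta_J$ are deterministic. By
Lemma~\ref{lem:norm} and \eqref{eq:inv}, Theorem~\ref{thm:gen} applies with $B=K=w=\tau$.
For $\eta=\eps/\tau$ we have $\eta\|z_\pi\|\le\eps\le\eps z_\pi(s)$ for all $s$. So the
numbers $\nu(s)\hat z(s)$ form an $\eps$-estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Take $\nu=\mu_\beta/2$, which is observed. If $P^*$ mixes in $T$ steps, then
$\|(P^*)^j-\one\mu\|\le2\cdot2^{-\lfloor j/T\rfloor}$, so that its deviation matrix
$Z^*=\sum_{j\ge0}((P^*)^j-\one\mu)$ has norm at most $4T$. Let
$\Delta^*(t,s)=\nu(s)\Delta(s,t)/\nu(t)$. As $|\Delta|\le2P_\beta$ entrywise,
$\|\Delta^*\|\le2$. Now $Z_\pi^*(t,s)=\mu_\pi(s)Z_\pi(s,t)/\mu_\pi(t)$ gives
\[ R_\pi=\diag(z_\pi)\,Z_\pi^*\,\diag(z_\pi)^{-1}\Delta^* , \]
and likewise for $\beta$. Therefore $\|R_\beta\|\le8T$ and $\|R_\pi\|\le8\tau T$. For
$\rho=1/(24T)$ we have $\|R_\beta\Lambda_{\beta_J-\beta}\|\le\frac13$, and since
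$z_\beta=2\cdot\one$, equation \eqref{eq:lin} yields $\|z_{\beta_J}-z_\beta\|\le1$. Thus by
\eqref{eq:inv} we may apply Theorem~\ref{thm:gen} with $B=8T$, $K=5\tau T$, $w=3$ and
$\eta=\eps/\tau$. The claim follows from $\|z_\pi\|\le\tau\min_sz_\pi(s)$.
\end{proof}

The proof of Theorem~\ref{thm:gen} rests on two lemmas. The first turns a few stationary
distributions into a sample of $R:=R_\beta$ that is essentially unbiased and bounded. We
abbreviate $z_J=z_{\beta_J}$.

\begin{lemma}\label{lem:sample}
Assume \eqref{eq:ass} and let $\delta_0\in(0,\frac12]$. From the vectors $z_J$ of
$O(w\log^3(N/\delta_0))$ random sets $J$, chosen independently of the MDP, one can compute a
matrix $\hat R$ with the following property. There is a matrix $R^\circ$, depending on the
MDP and on the same random choices, such that
\[ \E R^\circ=R,\qquad \|R^\circ\|\le74B\ \text{ always},\qquad
   \PP\big(\|\hat R-R^\circ\|>\delta_0B\big)\le\delta_0 . \]
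\end{lemma}

\begin{proof}
Let $L=O(\log(N/\delta_0))$ be an odd integer with $13(L+1)N^22^{-L}\le\delta_0$, and put
$b=\lceil48wL\rceil$ and $\theta_i=2^{-i}B/L$.

\emph{Construction.} Let $D_0=D$, and for $i=1,\dots,L$ obtain $D_i$ by keeping each element
of $D_{i-1}$ independently with probability $\frac12$. For each $i=0,\dots,L$ form $L$
independent partitions of $D_i$, each of which assigns the elements independently and
uniformly to $b$ classes. The list consists of $\emptyset$ and all these classes, so its
length is $1+(L+1)Lb$. For $t\in S$ and $s\in D_i$, let $a_i(t,s)$ be the median of the
quotients
\begin{equation}\label{eq:quot}
 \frac{z_J(t)-z_\emptyset(t)}{\rho\,z_J(s)}
\end{equation}
over the $L$ partitions of $D_i$, where $J$ is the class containing $s$. Put
\begin{equation}\label{eq:est}
\begin{gathered}
 f_i=\sgn(a_i)\max\{|a_i|-2\theta_i,0\},\qquad f_{-1}=0,\\
 \hat R(t,s)=\sum_{i:\,s\in D_i}2^i\big(f_i(t,s)-f_{i-1}(t,s)\big).
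\end{gathered}
\end{equation}

\emph{The medians are accurate.} By \eqref{eq:lin}, the quotient \eqref{eq:quot} equals
\[ R(t,s)+\sum_{s'\in J\setminus\{s\}}R(t,s')\,\frac{z_J(s')}{z_J(s)} . \]
The ratios $z_J(s')/z_J(s)$ depend on all of $J$, but they are at most $w$. Let
$y_{s'}=\min\{1,|R(t,s')|/\theta_i\}$ and $Y=\sum_{s'\in D_i}y_{s'}$. This is a sum of
independent variables in $[0,1]$ with $\E Y\le2^{-i}B/\theta_i=L$. Hence
$\E e^Y\le e^{(e-1)L}$ and $\PP(Y>3L)\le e^{-L}$.

Condition on a set $D_i\ni s$ with $Y\le3L$. By Markov's inequality, a partition has
$\sum_{s'\in J\setminus\{s\}}y_{s'}\ge1/w$ with probability at most $3Lw/b\le\frac1{16}$.
Otherwise all $y_{s'}$ in this sum are less than $1$, and the quotient differs from $R(t,s)$
by at most $\theta_i$. The probability that at least half of the partitions fail is at most
$2^L16^{-L/2}=2^{-L}$. Thus, outside an event of probability $2(L+1)N^22^{-L}$,
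\begin{equation}\label{eq:acc}
 |a_i(t,s)-R(t,s)|\le\theta_i\quad\text{for all } i,\ t\in S,\ s\in D_i .
\end{equation}
Let $a_i'(t,s)$ be the point of $[R(t,s)-\theta_i,R(t,s)+\theta_i]$ closest to $a_i(t,s)$, and
define $f_i'$ and $R'$ from $a_i'$ as in \eqref{eq:est}. Then $R'=\hat R$ whenever
\eqref{eq:acc} holds. Moreover, entrywise we always have
\begin{equation}\label{eq:f}
 |f_i'|\le|R|,\qquad |f_i'-R|\le3\theta_i,\qquad f_i'=0\ \text{ where } |R|\le\theta_i .
\end{equation}

\emph{The mean of $R'$.} Given $D_{i-1}$, the coin flips that define $D_i$ are independent of
$f'_{i-1}$. So for $i\ge1$,
\[ \E\big[2^i\,\one_{\{s\in D_i\}}f'_{i-1}(t,s)\big]
   =\E\big[2^{i-1}\,\one_{\{s\in D_{i-1}\}}f'_{i-1}(t,s)\big]. \]
The sum defining $R'$ therefore telescopes in expectation, and
$\E R'(t,s)=\E[f_L'(t,s)\mid s\in D_L]$ for $s\in D$. By \eqref{eq:f},
$\|\E R'-R\|\le3n\theta_L$.

\emph{The norm of $R'$.} For $i\ge1$, \eqref{eq:f} shows that $2^i|f_i'-f'_{i-1}|$ is at most
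$9B/L$, and that it vanishes where $|R|\le\theta_i$. The terms with $i=0$ contribute at most
$B$ to a row. Hence row $t$ of $R'$ has absolute sum at most $B+9BV/L$, where
$V=\sum_{s\in D}V_s$ and $V_s$ counts the $i\in\{1,\dots,L\}$ with $s\in D_i$ and
$\theta_i<|R(t,s)|$. In particular $\|R'\|\le10nB$ always.

The $V_s$ are independent. If $V_s$ is not identically zero, let $i_s$ be the least $i\ge1$
with $\theta_i<|R(t,s)|$. Then $2^{-i_s}\le L|R(t,s)|/B$ and
$\PP(V_s\ge j)\le2^{-i_s-j+1}$, so that
\[ \E(\tfrac32)^{V_s}=1+\tfrac12\sum_{j\ge1}(\tfrac32)^{j-1}\PP(V_s\ge j)
   \le1+2L|R(t,s)|/B . \]
This gives $\E(\frac32)^V\le e^{2L}$ and $\PP(V>8L)\le e^{-L}$. Thus $\|R'\|\le73B$ outside an
event of probability $Ne^{-L}$.

Let $R''=R'$ if $\|R'\|\le73B$, and $R''=0$ otherwise. Then
\[ \|\E R''-R\|\le3n\theta_L+10nB\cdot Ne^{-L}\le\delta_0B, \]
and $\PP(R''\ne\hat R)\le3(L+1)N^22^{-L}\le\delta_0$. So $R^\circ=R''+R-\E R''$ has the stated
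properties.
\end{proof}

An average of few such samples need not be close to $R$ in norm, and its rows are dependent.
The second lemma shows that it can nevertheless replace $R$ in a fixed linear system.

\begin{lemma}\label{lem:solve}
Let $X_1,\dots,X_q$ be independent random $N\times N$ matrices with $\E X_i=0$ and
$\|X_i\|\le A$, where $A\ge1$, and let $X$ be their average. Fix a vector $v\neq0$ and
$\eta\in(0,1]$. If $q\ge CA^2\eta^{-2}\log N$, then with probability at least
$\frac{19}{20}$ the matrix $I-X$ is invertible and
\[ \|(I-X)^{-1}\|\le2N,\qquad \|(I-X)^{-1}v-v\|\le\eta\|v\| . \]
\end{lemma}

\begin{proof}
We may assume $\|v\|=1$. Put $\gamma=\eta/4$, and let $L=O(\log N)$ be an integer with
$N(N+1)L2^{-L}\le\frac1{20}$ and $L\ge1$. Choose $C$ so that $q\ge4eA^2L/\gamma^2$.

Fix a vector $u$ with $\|u\|\le1$, a coordinate $t$ and $1\le j\le L$. Let
$p=\lceil L/j\rceil$ and $r=pj\in[L,2L]$. Expanding $q^{2r}\big((X^ju)(t)\big)^{2p}$ gives one
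term for each sequence in $\{1,\dots,q\}^{2r}$, and each term has absolute value at most
$A^{2r}$. If an index $i$ occurs exactly once, the term is linear in $X_i$ and has mean zero.
The remaining sequences take at most $r$ values, so there are at most
$\binom qr r^{2r}\le(eqr)^r$ of them. By Markov's inequality,
\[ \PP\big(|(X^ju)(t)|>\gamma^j\big)\le\Big(\frac{eA^2r}{q\gamma^2}\Big)^r\le2^{-L}. \]
We apply this for all $t$ and $j$ to $v$ and to the $N$ coordinate vectors. With probability at
least $\frac{19}{20}$ we obtain
\[ \|X^jv\|\le\gamma^j\quad\text{and}\quad\|X^j\|\le N\gamma^j\qquad(1\le j\le L). \]
Then $\|X^L\|\le N4^{1-L}\gamma\le\gamma\le\frac14$, so that $I-X$ has the inverse
$(I-X^L)^{-1}\sum_{j=0}^{L-1}X^j$. Its norm is at most $\frac43(1+\frac N3)\le2N$. Finally,
$v'=\sum_{j=0}^{L-1}X^jv$ satisfies $\|v'-v\|\le\frac43\gamma$ and $\|v'\|\le\frac43$, whence
$\|(I-X^L)^{-1}v'-v'\|\le\frac{16}9\gamma$. These two errors add up to less than $\eta$.
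\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Write $\Lambda=\Lambda_{\pi-\beta}$ and $U=(I-R\Lambda)^{-1}$, so that $\|\Lambda\|\le1$,
$\|U\|\le K$ and $z_\pi=Uz_\beta$. Let
\[ q=\lceil CK^2B^2\eta^{-2}\log N\rceil,\qquad \omega=\frac{\eta}{32NK},\qquad
   \delta_0=\min\Big\{\frac1{20q},\frac{\omega}{2B}\Big\}. \]
Note that $\log(N/\delta_0)=O(\ell)$. We carry out the construction of Lemma~\ref{lem:sample}
$q$ times independently. Let $\tilde R$ be the average of the $q$ matrices \eqref{eq:est}
computed from the observed data, and let $\tilde z_\beta$ be the observed value of $z_\beta$.
The estimate is
\[ \hat z=(I-\tilde R\Lambda)^{-1}\tilde z_\beta , \]
or $0$ if the inverse does not exist. We show that it succeeds with probability at least
$\frac34$.

Let $\bar R$ be the average of the matrices $R_1^\circ,\dots,R_q^\circ$ from
Lemma~\ref{lem:sample}. The matrices $X_i=U(R_i^\circ-R)\Lambda$ are independent, have mean
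zero and norm at most $75KB$, and their average $X$ satisfies $I-\bar R\Lambda=U^{-1}(I-X)$.
We apply Lemma~\ref{lem:solve} with $v=z_\pi$ and accuracy $\eta/2$. With probability at least
$\frac{19}{20}$, the vector $\bar z=(I-\bar R\Lambda)^{-1}z_\beta=(I-X)^{-1}z_\pi$ exists and
\begin{equation}\label{eq:ideal}
 \|\bar z-z_\pi\|\le\tfrac\eta2\|z_\pi\|,\qquad \|(I-\bar R\Lambda)^{-1}\|\le2NK .
\end{equation}

For exact data, $\|\tilde R-\bar R\|\le\omega/2$ with probability at least
$1-q\delta_0\ge\frac{19}{20}$. Relative errors of size $\zeta\le\frac12$ change each quotient
\eqref{eq:quot}, and hence each $a_i$ and $f_i$, by at most $6\zeta w/\rho$. So they change a
matrix \eqref{eq:est} by at most $12\zeta w\rho^{-1}\sum_i2^i|D_i|$ in norm. The sum has mean
$O(n\ell)$. By Markov's inequality and the choice of $\zeta$, with probability at least
$\frac{19}{20}$ no admissible errors change $\tilde R$ by more than $\omega/2$. Further,
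$z_\beta\ge\one$ implies $\sum_s\nu(s)\le1$ and thus $\|z_\pi\|\ge1$. Altogether, with
probability at least $\frac{17}{20}$ we have \eqref{eq:ideal} together with
\[ \|\tilde R-\bar R\|\le\omega,\qquad \|\tilde z_\beta-z_\beta\|\le\zeta w\le\omega\|z_\pi\| . \]
In this case $I-\tilde R\Lambda$ is invertible, its inverse has norm at most $4NK$, and
\[ \hat z-\bar z=(I-\tilde R\Lambda)^{-1}
   \big(\tilde z_\beta-z_\beta+(\tilde R-\bar R)\Lambda\bar z\big). \]
Hence $\|\hat z-\bar z\|\le4NK\cdot3\omega\|z_\pi\|\le\frac\eta2\|z_\pi\|$, and
$\|\hat z-z_\pi\|\le\eta\|z_\pi\|$ follows.

The events used here depend on the random choices but not on the observation errors. We repeat
the whole construction $O(\log(1/\delta))$ times independently and output the coordinatewise
median. By Hoeffding's inequality, more than half of the repetitions succeed with probability at
least $1-\delta$, and then so does the median. In total $O(qw\ell^3\log(1/\delta))$ sets are
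used.
\end{proof}

\section{Lower Bounds}

The lower bounds hold for a wider class of methods than those used above. A \emph{procedure with
$k$ queries} knows the states, $\nu$ and $\tau$. It chooses $k$ policies, which may be randomized,
one after another, and sees the exact stationary distribution of each before choosing the next.
Then it receives the targets and outputs its estimates. It may use random numbers and unlimited
computation.

\begin{theorem}\label{thm:low}
There are constants $c,C>0$ such that the following holds for $0<\eps\le c$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item Let $m,n\ge C$. Suppose that for every $6$-bounded MDP with at most $n+1$ states and every
list of $m$ deterministic targets, a procedure with $k$ queries gives $\eps$-estimates for all
targets simultaneously with probability at least $\frac23$. Then
\[ k\ge c\min\{n,\ \eps^{-2}\log m\}. \]
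\item Let $\tau\ge C$ and $n\ge\tau^4/\eps^2$. Suppose that for every $\tau$-bounded MDP with at
most $n+1$ states and every deterministic target, a procedure with $k$ queries gives an
$\eps$-estimate with probability at least $\frac23$. Then
\[ k\ge\frac{c\,\tau^4}{\eps^2\log^2(\tau/\eps)} . \]
\end{enumerate}
\end{theorem}

Recall that $n+1$ policies always suffice. So for fixed $\tau\ge6$, $N=n+1$ and parameters as in
(i), the number of policies needed for $m$ targets is $\min\{n,\eps^{-2}\log m\}$, up to a factor
$O(\log^4(n/\eps))$. Taking $m=2^n$ shows that estimating all deterministic policies at once
requires order $n$ queries. In particular, the list in Theorem~\ref{thm:main} has to be random.
Taking $\tau^4=\eps^2n$ in (ii) shows that without any boundedness assumption even a single target
requires order $n/\log^2n$ queries for fixed $\eps$. The correct exponent of $\tau$ lies between
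$4$ and $7$; we have not determined it.

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use the MDPs $\M(g,h)$ of Example~\ref{exa}, with $d\le n$ states in $D$ and a random vector
$g$. By \eqref{eq:exa}, $\phi_g(\pi)=h\mu_\pi(d+1)/(d\mu_\pi(1))$. Thus an $\eps$-estimate of
$\mu_\pi$ gives $\phi_g(\pi)$ with relative error at most $3\eps$.

A query reveals one linear function of $g$. We may assume $k\le d$. After orthonormalizing, and
revealing a new direction whenever a query is redundant, we may also assume that the procedure sees
$y_j=\langle e_j,g\rangle$ for $j=1,\dots,k$. Here the $e_j$ are orthonormal, and $e_j$ is a function
of $y_1,\dots,y_{j-1}$ and the random numbers of the procedure. We extend this rule arbitrarily to
answers that come from no admissible MDP. If $g$ is Gaussian with mean $a$ and covariance $vI$, then
rotation invariance and induction show the following. Given the past, $y_j$ has law
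$\mathcal N(\langle e_j,a\rangle,v)$. Given all answers, the component of $g-a$ orthogonal to
$e_1,\dots,e_k$ is centered Gaussian.

\medskip
(i) Let $h=\frac12$ and $d=\min\{n,\lfloor10^{-5}\eps^{-2}\log m\rfloor\}$. By the choice of $c$ and
$C$ we may assume that $d$ and $m$ are large. Suppose that $k\le10^{-6}d$. Let $g$ be centered
Gaussian with covariance $\frac14I$, and let the targets be independent and uniform in $\{0,1\}^d$.
Call $g$ \emph{regular} if $d/3\le\|g\|_1\le d/2$. This has probability at least $0.99$, and it
implies that $\M(g,h)$ is $6$-bounded and $\phi_g\le\frac32$.

Write $g=g^\parallel+g^\perp$, where $g^\parallel$ is the projection onto the span of the $e_j$, and
put $g'=g^\parallel-g^\perp$. Replacing $g$ by $g'$ changes neither the law of the experiment nor the
answers to the queries. As $\E\|g^\parallel\|_1\le\frac12\sqrt{dk}\le d/2000$, we have
$\|g^\perp\|_1\ge d/4$ with probability at least $0.98$. Assume that this holds.

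Split $D$ into $L=\min\{d,\lfloor\frac15\log m\rfloor\}$ blocks of size at most $2d/L$. Let
$\sigma=2\pi-\one$ for a uniform target $\pi$. By the Paley--Zygmund inequality and symmetry, each
block $H$ satisfies
\[ \sum_{s\in H}\sigma_sg^\perp_s\ \ge\ \frac12\Big(\sum_{s\in H}(g^\perp_s)^2\Big)^{1/2}
   \ \ge\ \frac12\sqrt{\frac L{2d}}\,\sum_{s\in H}|g_s^\perp| \]
with probability at least $\frac3{32}$, independently of the other blocks. Hence
$\langle g^\perp,\sigma\rangle\ge\sqrt{Ld}/12$ with probability at least
$(\frac3{32})^L\ge m^{-1/2}$. With probability at least $0.99$ this happens for one of the $m$
targets. Since $L/d\ge\min\{1,10^4\eps^2\}$, such a target has
\[ \phi_g(\pi)-\phi_{g'}(\pi)\ge\tfrac16\sqrt{L/d}>9\eps . \]
If both $g$ and $g'$ are regular, the output cannot then be correct for both.

Now the event that $g$ is regular and the output is correct for $g$ has probability at least $0.66$,
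and so has the corresponding event for $g'$. We have shown that their intersection has probability at
most $0.03$, which is impossible. Hence $k>10^{-6}d$.

\medskip
(ii) Let $h=3/\tau$, $d=\lfloor\tau^4/\eps^2\rfloor$ and $v=1/(16\log d)$. We may assume
$h\le\frac14$ and $\eps\le\frac1{40}$. Let $\sigma$ be uniform in $\{-1,1\}^d$, let $\xi$ be an
independent standard Gaussian vector, and take the target $\pi=(\one-\sigma)/2$. We compare the two
hypotheses
\[ g=\alpha_i\sigma+\sqrt v\,\xi,\qquad \alpha_0=1-2h^2,\qquad \alpha_1=1-(2+40\eps)h^2 . \]
With probability at least $0.98$ we have $\sqrt v\|\xi\|\le\frac12$ and
$\sqrt v|\langle\sigma,\xi\rangle|/d\le\eps h^2$. In this case $\sigma$ is the sign vector of $g$, so
that $c_g=\phi_g(\pi)$, and this number is within $\eps h^2$ of $1-\alpha_i$. In particular
$c_g\ge h^2$ and the MDP is $\tau$-bounded. An estimate of $\phi_g(\pi)$ with relative error $3\eps$ is
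then at most $(2+8\eps)h^2$ under hypothesis $0$, and at least $(2+30\eps)h^2$ under hypothesis $1$. So
the procedure identifies either hypothesis with probability at least $0.65$.

Let $Q_i$ be the joint law of $\sigma$, the answers and the random numbers of the procedure under
hypothesis $i$, and put $W=\sum_{j=1}^k\langle e_j,\sigma\rangle^2$. Pinsker's inequality and the chain
rule for relative entropy give
\begin{equation}\label{eq:kl}
 0.18\le\KL(Q_0\|Q_1)=\frac{(40\eps h^2)^2}{2v}\,\E_{Q_0}W .
\end{equation}
It remains to show that adaptive queries cannot align well with $\sigma$. Arguments of this kind are
used in adaptive sparse recovery \cite{pw}. Let $Q$ be the law under which the answers are independent
$\mathcal N(0,4)$ variables, independent of $\sigma$ and the random numbers. The chain rule yields
\[ \KL(Q_0\|Q)\le\tfrac k2\log(4/v)+\tfrac18\E_{Q_0}W . \]
Under $Q$ the vectors $e_j$ are independent of $\sigma$. With an independent standard Gaussian vector
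$G\in\mathbb R^k$ and the inequality $\cosh x\le e^{x^2/2}$ we get
\[ \E_Q\,e^{W/4}=\E\exp\Big(\frac1{\sqrt2}\Big\langle\sum_jG_je_j,\sigma\Big\rangle\Big)
   \le\E\,e^{\|G\|_2^2/4}=2^{k/2}. \]
The Donsker--Varadhan inequality $\frac14\E_{Q_0}W\le\KL(Q_0\|Q)+\log\E_Q\,e^{W/4}$ now gives
$\E_{Q_0}W\le4k\log(8/v)$. Inserting this into \eqref{eq:kl}, we obtain
\[ k\ge\frac{c\,v}{\eps^2h^4\log(8/v)} , \]
and the claim follows from $h=3/\tau$ and $1/v=O(\log(\tau/\eps))$.
\end{proof}

\end{document}
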